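# Simple and Cumulative Regrets on the Same Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Bubeck, Munos and Stoltz showed that a forecaster whose cumulative regret is $O(\psi(n))$ on every Bernoulli bandit problem has a simple regret of at least $e^{-D\psi(n)}$. Since $\psi$ must cover all problems, it can be much larger than the cumulative regret $R_n$ on the problem at hand. We determine, for every monotone function $g(n,x)\ge\max\{1,x\}$, how far $\psi(n)$ can be replaced by $g(n,R_n)$. The answer is governed by the number $k$ of times $g$ must be iterated to reach $\psi$. If $k=0$, which includes the original theorem, the bound holds on every problem. If $k$ is finite, it holds for every forecaster on a share of the problems that we compute exactly, and that lies between $1/(k+1)$ and $2/(k+2)$. If $k$ is infinite, a single forecaster violates the bound on all problems at once. In particular, the simple regret can be eventually smaller than $\exp(-R_n^{\alpha})$ on every problem, for any given $\alpha$. No forecaster achieves this with a compositional root of the exponential in place of the power.

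## 1 Introduction and motivation

A forecaster in a stochastic bandit problem can be judged by the rewards it loses while sampling, its cumulative regret $R_n$. It can also be judged by the quality of the arm it recommends afterwards, its simple regret $r_n$. The main theorem of Bubeck et al. (2008, Theorem 4; 2011, Theorem 1) shows that these criteria conflict. If $R_n=O(\psi(n))$ on all Bernoulli problems with $K\ge3$ arms, then $r_n\ge(\Delta/2)\,e^{-D\psi(n)}$ up to a reordering of the arms. Here $\Delta$ is the smallest gap and $D$ depends on the problem.

This result is usually summarized by saying that the smaller the cumulative regret is, the larger the simple regret must be. However, the exponent $\psi$ reflects the problems on which the cumulative regret is largest. If the forecaster has logarithmic regret on the problem it faces and linear regret on some other problem, the theorem gives only $r_n\ge e^{-Dn}$. One would like a bound in terms of the regret actually incurred.

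The obvious candidate, $r_n\ge e^{-DR_n}$, can fail everywhere. We construct a forecaster such that, on every Bernoulli problem with largest means $\mu_1>\mu_2$,
$$R_n=O\big(n^{1-\mu_1}\big)\qquad\text{and}\qquad r_n\le\exp\big(-c\,n^{1-\mu_2}\big)\quad\text{for large }n.$$
We therefore consider all bounds of the form $r_n\ge\exp(-D\,g(n,DR_n))$ and determine the exact extent to which each one holds. Three consequences, which need no assumption on the forecaster, give an idea of the result.

- The bound $r_n\ge\exp(-Dn^{1/j}R_n)$ always holds on a share of the problems of order $1/j$. We give the best possible value of this share.
- If $n^{1/j}$ is replaced by any nondecreasing factor $n^{o(1)}$, some forecaster violates the bound on every problem.
- A function $g$ of $R_n$ alone gives a bound that cannot be violated everywhere if and only if, up to constant factors, some iterate of $g$ reaches the exponential.

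Later work on the trade-off has sharpened its constants while keeping an assumption that is uniform over the problems. Lattimore and Szepesvári (2020, Chapter 33) treat asymptotically optimal forecasters. Zhong et al. (2023) make the constants explicit, by comparing the worst cumulative regret over a class of problems with the worst probability of error over that class. Degenne et al. (2019), Qin and Russo (2024) and Yang et al. (2024) let the forecaster decide when to stop. A parallel line of work derives lower bounds on the tail of the cumulative regret from a bound on its expectation (Fan and Glynn, 2021; Panda and Agrawal, 2026; Gupta et al., 2026). We know of no earlier result that determines which lower bounds link the two regrets of an arbitrary forecaster on one and the same problem.

Several of our tools are borrowed. The comparison of two problems uses the change of measure of Lai and Robbins (1985), in the form given by Garivier et al. (2019). Making a suboptimal arm optimal by lowering the others, and then reordering the arms, is the idea of Bubeck et al. (2008). Our contribution is to iterate this comparison along chains of problems and to show that such chains are the only obstruction. The forecaster we use for this purpose builds on UCB1 (Auer et al., 2002) and on the recommendation of the most played arm (Bubeck et al., 2011). It also uses a separating threshold, in the spirit of Bubeck et al. (2013).

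**Structure of the paper:** Section 2 fixes the notation. Section 3 states the main theorem and proves its lower bounds, and Section 4 constructs the matching forecasters. Section 5 lets $g$ depend on the problem and finds that, for Bernoulli rewards, the critical order of iteration of the exponential is the gap $\Delta$.

## 2 Problem setup, notation

There are $K\ge3$ arms. Their distributions belong to a model $\mathcal D$, a set of probability distributions on $\mathbb R$ with the following properties.

- **(H1)** If $X$ has a distribution in $\mathcal D$, then $\mathbb E\,e^{\xi(X-\mathbb EX)}\le e^{\xi^2/8}$ for all $\xi\in\mathbb R$.
- **(H2)** $\mathcal D$ is an increasing union of sets $\mathcal D_m$, Borel for the weak topology, with $\kappa_m=\sup_{P,P'\in\mathcal D_m}\mathrm{KL}(P,P')<\infty$.
- **(H3)** The means of the elements of $\mathcal D$ have no maximum and no minimum.

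Bernoulli distributions with parameters in $(0,1)$ form such a model. So do Gaussian distributions with variances in $(0,1/4]$, and densities on $[0,1]$ that are bounded away from $0$ and $\infty$.

At each round, a possibly randomized forecaster pulls an arm, observes an independent reward from it, and recommends an arm $J_t$. We write $N_{j,t}$ for the number of pulls of arm $j$ in the first $t$ rounds.

A *problem* is a tuple $\nu=(\nu_1,\dots,\nu_K)\in\mathcal D^K$ with means $\mu_1>\mu_2\ge\dots\ge\mu_K$. Its gap is $\Delta=\mu_1-\mu_2$. The forecaster sees the arms in an unknown order. As in Bubeck et al. (2008), we take the worst ordering:
$$R_n(\nu)=\max_{\text{orderings}}\ \mathbb E\sum_j(\mu_1-\mu_j)N_{j,n},\qquad r_n(\nu)=\max_{\text{orderings}}\ \mathbb E\big[\mu_1-\mu_{J_n}\big].$$
The maxima have no effect for forecasters that treat the arms symmetrically. The first round alone gives $R_n(\nu)\ge\Delta/2$.

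A *rate* is a function $\psi$ on the positive integers such that $\psi(1)=1$, both $\psi(n)$ and $n/\psi(n)$ are nondecreasing, and $\ln n=O(\psi(n))$. The class $\mathcal F(\psi)$ consists of the forecasters whose expected cumulative regret is $O(\psi(n))$ on every element of $\mathcal D^K$. This is the hypothesis of Bubeck et al. (2008). For $\psi(n)=n$, every forecaster satisfies it. We set
$$\lambda(n)=1+\ln\big(n/\psi(n)\big).$$

A *prior* is a distribution on $\mathcal D$ under which the mean has no atom. Drawing $K$ arms independently from it and sorting them gives a random problem. The *share* of a set of problems is its probability under this draw.

A *gauge* is a function $g(n,x)\ge\max\{1,x\}$, defined for $n\ge1$ and $x\ge0$, that is nondecreasing in both variables. For $D\ge1$ we write $g_D(n,x)=D\,g(n,Dx)$.

**Goal:** We want to know on which problems a forecaster in $\mathcal F(\psi)$ must satisfy
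$$r_n(\nu)\ \ge\ \exp\Big(-g_D\big(n,R_n(\nu)\big)\Big).\tag{1}$$
We say that it *escapes* $g$ on $\nu$ if, for every $D$, inequality (1) fails for all large $n$.

## 3 Links between the two regrets on the same problem

Given a rate and a gauge, define
$$T_0^D(n)=g_D\big(n,\lambda(n)\big),\qquad T_{l+1}^D(n)=g_D\big(n,\,T_l^D(n)+\ln n\big).\tag{2}$$
These quantities are nondecreasing in $n$, $D$ and $l$. The *depth* of $g$ is the least $k\ge0$ for which there is a $D_0$ such that
$$\mathcal N=\big\{n:\ T_k^{D_0}(n)\ge\psi(n)\big\}$$
is infinite. When the depth is finite, we fix such a $D_0$. When there is no such $k$, the depth is infinite.

We write $\nu\to\nu'$ when the best arm of $\nu'$ is one of the suboptimal arms of $\nu$. A *chain* is a sequence of problems $\nu^0\to\nu^1\to\dots\to\nu^k$, and a single problem counts as a chain. Finally, let
$$p_0=0,\qquad p_{k+1}=\Big(\frac{K-1}{K-p_k}\Big)^{K-1}.\tag{3}$$
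Lemma 6 shows that $1/(k+1)\le1-p_k\le2/(k+2)$.

**Theorem 1 (Main theorem)** *Let $\psi$ be a rate and let $g$ be a gauge of depth $k$.*

*(i) If $k<\infty$, every forecaster in $\mathcal F(\psi)$ has the following two properties.*

> *(a) For every chain of $k+1$ problems there is a $D$ such that, at each round $n\in\mathcal N$, inequality (1) holds on at least one of them.*
>
> *(b) For every prior and every $\varepsilon>0$ there is a $D$ such that, at each round $n\in\mathcal N$, inequality (1) holds on a share at least $1-p_k-\varepsilon$ of the problems.*

*(ii) If $k<\infty$, then for every prior some forecaster in $\mathcal F(\psi)$ escapes $g$ on a share at least $p_k$ of the problems.*

*(iii) If $k=\infty$, some forecaster in $\mathcal F(\psi)$ escapes $g$ on every problem.*

By (ii) and Fatou's lemma, the number $1-p_k$ in (i) cannot be increased, whatever the prior. The lower bounds concern one round at a time, so they also apply to forecasters that are told $n$ in advance. The forecasters of (ii) and (iii) do not need to know $n$.

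The table gives some depths, which are computed in Appendix A.2. Each entry $g$ stands for $\max\{g,1,x\}$, and rates are adjusted for small $n$ if necessary. The function $\exp^{[1/j]}$ is the $j$-th compositional root of the exponential defined in Section 5. In every row of finite depth, $D_0$ can be chosen so that $\mathcal N$ contains all rounds.

| $\psi(n)$ | $g(n,x)$ | depth |
|---|---|---|
| any rate | $\psi(n)$ | $0$ |
| $n^\beta$, $0<\beta\le1$ | $n^\alpha x$, $\alpha>0$ | $\lceil\beta/\alpha\rceil-1$ |
| $n^\beta$, $0<\beta\le1$ | $n^{o(1)}x$, or $x^\alpha$ | $\infty$ |
| $(\ln n)^\beta$, $\beta>1$ | $x^\alpha$, $\alpha>1$ | $\lceil\ln\beta/\ln\alpha\rceil-1$ |
| $\psi(n)/\ln n\to\infty$ | $x$ | $\infty$ |
| $n$ | $\exp^{[1/j]}(x)$ | $j$ |

In the first row, part (i)(a) says that $r_n(\nu)\ge e^{-D'\psi(n)}$ on every problem and at every round. This is the theorem of Bubeck et al. (2008) for Bernoulli parameters in $(0,1)$, now for any model satisfying (H1)–(H3). The fifth row shows that allowing any diverging factor above logarithmic regret lets a forecaster violate $r_n\ge e^{-DR_n}$ everywhere.

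The share $1-p_k$ is small when the depth is large. However, escaping a gauge of finite depth becomes rare on problems with a small gap.

**Corollary 2** *Consider Bernoulli rewards with the uniform prior, a gauge of finite depth, and a forecaster in $\mathcal F(\psi)$. The conditional probability that the forecaster escapes $g$, given that $\Delta\le\eta$, tends to $0$ as $\eta\to0$.*

We first compare two linked problems and then iterate the comparison. Parts (ii) and (iii) are proved in Section 4.

### 3.1 A small cumulative regret forces a large simple regret on linked problems...

Let $\mathcal P_m$ be the set of problems with all arms in $\mathcal D_m$ and with $\Delta\ge1/m$.

**Lemma 3** *For each $m$ there is a constant $C\ge1$ such that, for all forecasters, all $n$, and all $\nu\to\nu'$ in $\mathcal P_m$,*
$$\ln\big(1/r_n(\nu)\big)\le C\,R_n(\nu'),\tag{4}$$
$$\max\{R_n(\nu),R_n(\nu')\}\ge n\,e^{-CR_n(\nu')}.\tag{5}$$

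**Proof:** Order both problems so that their common arm is in position 1. Let $\mathbb P$ and $\mathbb P'$ be the resulting laws, and let $R'=R_n(\nu')$. Inequality (6) of Garivier et al. (2019) states that, for any event $E$ determined by the first $n$ rounds,
$$\mathrm{kl}\big(\mathbb P'(E),\mathbb P(E)\big)\le\sum_j\mathbb E'[N_{j,n}]\,\mathrm{KL}(P'_j,P_j).$$
Here $P_j$ and $P'_j$ are the distributions in position $j$, and $\mathrm{kl}$ is the divergence between Bernoulli distributions. The term $j=1$ vanishes, and the other positions are suboptimal in $\nu'$. The sum is therefore at most $\kappa_m mR'$. Since $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$,
$$\mathbb P'(E)\ge\tfrac12\quad\text{implies}\quad\mathbb P(E)\ge\tfrac14\,e^{-2\kappa_m mR'}.$$

To prove (4), fix the ordering of $\nu'$ first. Some position $a\in\{2,3\}$ has $\mathbb P'(J_n=a)\le1/2$. Place the best arm of $\nu$ there and take $E=\{J_n\ne a\}$. This gives $r_n(\nu)\ge e^{-2\kappa_m mR'}/(4m)$.

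To prove (5), take $E=\{N_{1,n}\ge n/2\}$. If $\mathbb P'(E)<1/2$, then $R'\ge n/(4m)$. Otherwise $R_n(\nu)\ge n\,e^{-2\kappa_m mR'}/(8m)$.

As $R'\ge1/(2m)$, both claims hold with $C=2m\big(\kappa_m+\ln(8m)\big)$. ■

The next lemma supplies the two ends of a chain. Its first inequality is the bound of Bubeck et al. (2008), and its second is of Lai–Robbins type.

**Lemma 4** *For every forecaster in $\mathcal F(\psi)$ and every problem $\nu$, there is a constant $C_\nu$ such that, for all $n$,*
$$\ln\big(1/r_n(\nu)\big)\le C_\nu\,\psi(n)\qquad\text{and}\qquad\lambda(n)\le C_\nu\,R_n(\nu).\tag{6}$$

**Proof:** By (H3), we can choose $P\in\mathcal D$ with mean below $\mu_2$ and $P'\in\mathcal D$ with mean above $\mu_1$. Then
$$(P',\nu_1,\dots,\nu_1)\ \to\ \nu\ \to\ (\nu_2,P,\dots,P).$$
These three problems lie in some $\mathcal P_m$, and their cumulative regrets are at most $C'\psi(n)$ for some $C'$. Inequality (4) for the second link gives the first claim. Inequality (5) for the first link gives $\ln(n/\psi(n))\le CR_n(\nu)+\ln C'$. The additive constants are absorbed using $R_n(\nu)\ge\Delta/2$. ■

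### 3.2 ... and therefore, somewhere along a chain, on the problem itself

Fix a forecaster in $\mathcal F(\psi)$ and a gauge of finite depth $k$. Let $\mathcal P'_m$ be the set of problems in $\mathcal P_m$ for which (6) holds with $C_\nu=m$. These sets are Borel, and they increase to the set of all problems.

**Lemma 5** *For each $m$ there is a $D$ such that, for all $n\in\mathcal N$, every chain of $k+1$ problems in $\mathcal P'_m$ contains a problem satisfying (1).*

**Proof:** Take $C\ge m$ for which Lemma 3 holds, and let $D=3CD_0$. Suppose that (1) fails at a round $n\in\mathcal N$ on each of $\nu^0\to\dots\to\nu^k$. Put $y_l=R_n(\nu^l)$ for $l\le k$, and $y_{k+1}=\psi(n)$. By (4) for $l<k$, and by (6) for $l=k$,
$$3C\,g_{D_0}(n,3Cy_l)=g_D(n,y_l)<\ln\big(1/r_n(\nu^l)\big)\le C\,y_{l+1}.$$
Hence $y_{l+1}>g_{D_0}(n,3Cy_l)\ge y_l$ for $0\le l\le k$.

We show by induction that $T_l^{D_0}(n)<y_{l+1}$. For $l=0$, this follows from $\lambda(n)\le Cy_0$.

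Now let $1\le l\le k$. Since $y_{l-1}\le y_l$, inequality (5) gives $y_l\ge ne^{-Cy_l}$, and so $\ln n\le(C+1)y_l$. With the induction hypothesis, $T_{l-1}^{D_0}(n)+\ln n\le3Cy_l$. Applying $g_{D_0}(n,\cdot)$ completes the step.

For $l=k$ we obtain $T_k^{D_0}(n)<\psi(n)$, which contradicts $n\in\mathcal N$. ■

It remains to bound the share of a set that contains no long chain. The extremal problem involved was solved by Shah et al. (2009, Theorem 1) for a question on wireless networks. A short proof is given in Appendix A.1.

**Lemma 6** *Among all distributions on $\{0,\dots,k\}$, the largest probability that $K$ independent draws have a unique maximum is $p_k$. It is attained by a distribution with full support. Moreover, $1/(k+1)\le1-p_k\le2/(k+2)$.*

**Lemma 7** *Let $G$ be a Borel set of problems containing no chain of $k+1$ problems. There is a universally measurable $\ell:\mathcal D\to\{0,\dots,k\}$ such that $\ell(\nu_1)>\ell(\nu_i)$ for all $\nu\in G$ and $i\ge2$. Consequently, $G$ has share at most $p_k$ under every prior.*

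**Proof:** We rank by longest chains, as in Mirsky (1971). Let $\ell(P)$ be the largest number of problems in a chain of $G$ whose first problem has best arm $P$. Set $\ell(P)=0$ if there is no such chain. For $l\ge1$, the set $\{\ell\ge l\}$ is a projection of a Borel set, hence universally measurable.

Any $\nu\in G$ is itself a chain, and it can be put in front of any chain whose first best arm is $\nu_i$. Thus $\ell(\nu_1)\ge\ell(\nu_i)+1$. On $G$, the values of $\ell$ at the $K$ independently drawn arms therefore have a unique maximum, and Lemma 6 applies. ■

**Proof of Theorem 1(i):** A given chain lies in some $\mathcal P'_m$, so (a) follows from Lemma 5. For (b), choose $m$ so that $\mathcal P'_m$ has share at least $1-\varepsilon$, and take $D$ from Lemma 5. For each $n\in\mathcal N$, apply Lemma 7 to the set of problems in $\mathcal P'_m$ on which (1) fails. ■

**Proof of Corollary 2:** Let $G$ be the set of problems on which the forecaster escapes $g$. It is Borel, because $D$ may be restricted to integers. By Theorem 1(i)(a), and since $\mathcal N$ is infinite, $G$ contains no chain of $k+1$ problems.

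View the function $\ell$ of Lemma 7 as a function of the Bernoulli parameter, equal to $0$ outside $(0,1)$. The pair $(\mu_1,\mu_2)$ has a density bounded by $K^2$. So the share of $G\cap\{\Delta\le\eta\}$ is at most
$$K^2\int_0^\eta\int_{\mathbb R}\big|\ell(x+t)-\ell(x)\big|\,dx\,dt.$$
This is $o(\eta)$ by continuity of translations in $L^1$. The share of $\{\Delta\le\eta\}$ is $1-(1-\eta)^K\ge\eta$. ■

## 4 Matching forecasters

### 4.1 Exploration that depends on the value of the leading arm

Lemma 3 suggests a design. A forecaster errs when a suboptimal arm looks best, and it pays most of its cumulative regret while the best arm looks best. These situations can be told apart by the mean of the leading arm, which is estimated accurately. We therefore let the amount of exploration depend on that mean.

A *budget* is a function $B_n(x)\in[0,\infty]$ of $n\ge1$ and $x\in\mathbb R$ that is nondecreasing in $n$. We smooth it by Moreau envelopes:
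$$\begin{aligned}h_s(y)&=\min\Big\{s-1,\ \psi(s),\ \inf_x\big(B_{2Ks}(x)+s(x-y)^2\big)\Big\},\\ H_n(y)&=\min\Big\{\psi(n),\ \inf_x\big(B_n(x)+n(x-y)^2\big)\Big\}.\end{aligned}\tag{7}$$
These functions are upper semicontinuous in $y$, hence measurable. Let $\widehat\mu_{j,s}$ be the average of the first $s$ rewards in the infinite reward sequence of arm $j$. The forecaster is described in Figure 1.

> *Parameters:* a rate $\psi$, a budget $B$, and a threshold $\theta\in\mathbb R\cup\{+\infty\}$.
>
> Pull each arm once. For each $t\ge K$, play round $t+1$ as follows.
>
> (1) For each arm $j$, with $s=N_{j,t}$, compute
> $$U_j=\widehat\mu_{j,s}+\sqrt{\frac{2\ln t}{s}},\qquad V_j=\widehat\mu_{j,s}+\sqrt{\frac{2\ln\big(st/\psi(t)\big)}{s}}.$$
>
> (2) If $\max_jV_j>\theta$, pull a maximizer of $V_j$ (a *shortcut*).
>
> (3) Otherwise, let the *candidate* $j$ maximize $U_j$, and put $s=N_{j,t}$. If some arm has fewer than $h_s(\widehat\mu_{j,s})$ pulls, pull such an arm (a *forced* pull). If not, pull $j$ (a *free* pull).
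>
> After every round, recommend a most pulled arm.

Figure 1: A forecaster with value-dependent exploration

The analysis uses only (H1). It therefore also covers arbitrary distributions on $[0,1]$.

**Theorem 8** *The forecaster of Figure 1 belongs to $\mathcal F(\psi)$. For every problem with $\mu_2<\theta$, there are constants $c,C>0$ such that, for all large $n$,*
$$R_n(\nu)\le C\big(B_{2Kn}(\mu_1)+\ln n\big)\qquad\text{and}\qquad\ln\big(1/r_n(\nu)\big)\ge c\min_{i\ge2}H_n(\mu_i).$$
*If $\mu_2<\theta<\mu_1$, then in addition $R_n(\nu)=O(\lambda(n))$.*

**Proof:** Fix any ordering, and number the arms by decreasing mean. By (H1), a deviation of $\widehat\mu_{j,s}$ from $\mu_j$ by $\eta$ in a given direction has probability at most $e^{-2s\eta^2}$. In particular, $Z_{j,s}=s(\widehat\mu_{j,s}-\mu_j)^2$ satisfies $\mathbb P(Z_{j,s}>z)\le2e^{-2z}$.

Let $\tau$ be the last $t\ge K$ such that $Z_{j,s}\ge2\ln t$ for some $j$ and some $s\le t$, with $\tau=0$ if there is none. Then $\mathbb P(\tau\ge u)\le\sum_{t\ge u}2Kt^{-3}=O(u^{-2})$, so $\mathbb E\tau<\infty$. For all $t>\tau$ and all $j$,
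$$U_j>\mu_j\qquad\text{and}\qquad\max\{U_j,V_j\}<\mu_j+4\sqrt{\ln t/N_{j,t}}\,.\tag{8}$$

*Step 1: membership in $\mathcal F(\psi)$.* In this step, arm 1 need not be the only optimal arm. Let $W_n$ count the times $K\le t<n$ at which $V_1<\mu_1$. At a given time, this event has probability at most
$$\sum_{s\ge1}\big(st/\psi(t)\big)^{-4}\le2\min\{1,\psi(n)/t\}^2.$$
Summing over $t$ gives $\mathbb EW_n\le4\psi(n)$.

Suppose that a suboptimal arm $i$ is pulled at a round $t+1\le n$. If the pull is forced, then $N_{i,t}<\psi(n)$. If it is not forced, $t>\tau$, and $t$ is not counted in $W_n$, then $\max\{U_i,V_i\}\ge\mu_1$. By (8),
$$N_{i,n}\le1+\psi(n)+\tau+W_n+\frac{16\ln n}{(\mu_1-\mu_i)^2}.$$
The right-hand side has expectation $O(\psi(n))$.

*Step 2: cumulative regret.* From now on $\mu_2<\min\{\mu_1,\theta\}$, and we put $\delta=\min\{1,\Delta/3,(\theta-\mu_2)/2\}$. For $t>\tau$, a shortcut or a free pull of an arm $i\ge2$ requires $\max\{U_i,V_i\}\ge\min\{\theta,\mu_1\}\ge\mu_i+2\delta$. Thus, for all $t\ge K$, an unforced pull of $i\ge2$ at round $t+1$ implies
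$$N_{i,t}\le\tau+4\ln t/\delta^2.\tag{9}$$

Since $h_s\le s-1$, a forced pull leaves the pulled arm with strictly fewer pulls than the candidate. It can therefore increase $M_t=\max_{i\ge2}N_{i,t}$ only when the candidate is arm 1. Hence, for $n\ge K$,
$$M_n\le1+\tau+\frac{4\ln n}{\delta^2}+\max_{s\le N_{1,n}}h_s(\widehat\mu_{1,s}).\tag{10}$$
Taking $x=\mu_1$ in (7) gives $h_s(\widehat\mu_{1,s})\le B_{2Kn}(\mu_1)+Z_{1,s}$ for $s\le n$. A union bound gives $\mathbb E\max_{s\le n}Z_{1,s}\le(1+\ln(2n))/2$. The bound on $R_n(\nu)$ follows.

*Step 3: simple regret.* Let $n$ be large and suppose that an arm $i\ge2$ is recommended. Let its last pull be at round $t+1$, and put $s=N_{i,t}$. Then $s\ge n/K-1\ge n/(2K)$. This pull was not forced, since otherwise another arm would have more pulls than $i$ at round $n$. By (9) and the tail bound on $\tau$, the probability of a wrong recommendation is $O(n^{-2})$.

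We now derive a second bound. Let $H=\min_{j\ge2}H_n(\mu_j)$, so that $H\le n$. Let $\Omega$ be the event on which

- $\widehat\mu_{j,u}<\mu_j+\delta$ and $Z_{j,u}\le H/(8K)$, for all $j\ge2$ and $n/(2K)\le u\le n$;
- $\widehat\mu_{1,u}>\mu_1-\delta$, for all positive integers $u$ with $H/(8K)\le u\le n$.

A union bound gives $\mathbb P(\Omega^c)\le3Kn\,e^{-\delta^2H/(4K)}$.

On $\Omega$ and for large $n$, both indices of arm $i$ at its last pull are below $\mu_i+2\delta\le\min\{\theta,\mu_1-\delta\}$. The pull was thus not a shortcut, so it was free. To bound $h_s(\widehat\mu_{i,s})$ from below, note that
$$s-1\ge\frac n{4K},\qquad\psi(s)\ge\frac{\psi(n)}{2K},\qquad B_{2Ks}\ge B_n,\qquad s(x-\widehat\mu_{i,s})^2\ge\frac{n(x-\mu_i)^2}{4K}-Z_{i,s}.$$
Together these give $h_s(\widehat\mu_{i,s})\ge H/(4K)-Z_{i,s}\ge H/(8K)$. As the pull was free, $N_{1,t}\ge H/(8K)$. Then $U_1>\mu_1-\delta>U_i$, although $i$ was the candidate. So no wrong recommendation occurs on $\Omega$.

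The probability of error is at most the geometric mean of our two bounds, which is $O(n^{-1/2})\,e^{-\delta^2H/(8K)}$. This proves the claim with $c=\delta^2/(8K)$.

*Step 4: the case $\mu_2<\theta<\mu_1$.* Let $\sigma$ be the last $s$ with $\widehat\mu_{1,s}\le\theta$, or $0$ if there is none. Its expectation is finite. If a round $t+1>K$ is not a shortcut, then $N_{1,t}\le\sigma$. By (10) and $h_s\le s$,
$$t\le K\big(1+\tau+\sigma+4\ln t/\delta^2\big).$$
Hence $t\le C'(1+\tau+\sigma)$ for a constant $C'$, and the expected number of such rounds is finite.

Consider now a shortcut, by round $n$, on an arm $i\ge2$ with $s$ previous pulls. It requires $\widehat\mu_{i,s}>\mu_i+\delta$ or $2\ln(sn/\psi(n))>\delta^2s$. The number of $s$ satisfying the first condition has finite expectation. The second condition forces $s=O(\lambda(n))$. ■

The example of the introduction corresponds to $\psi(n)=n$, $\theta=+\infty$, and $B_n(x)=n^{1-x}$ on $(0,1)$, with $B_n=+\infty$ elsewhere. Distinguishing whether or not $x\le\mu_2+1/\ln n$ shows that $H_n(\mu_i)\ge n^{1-\mu_2}/e$ for $i\ge2$ and large $n$.

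The next two budgets are nonincreasing in $x$. For such a budget and any fixed $y>\mu_2$, we have $H_n(\mu_i)\ge\min\{\psi(n),B_n(y),n(y-\mu_2)^2\}$ for $i\ge2$. Since $\psi(n)\le n$, Theorem 8 gives a constant $c>0$ such that
$$\ln\big(1/r_n(\nu)\big)\ge c\min\{\psi(n),B_n(y)\}\qquad\text{for large }n.\tag{11}$$
Below we write $a=2K$ and use $\psi(a^ln)\le a^l\psi(n)$.

### 4.2 Gauges of finite depth

**Proof of Theorem 1(ii):** As $p_0=0$, we may assume $k\ge1$. By minimality of $k$, for each $D$ we have $T_{k-1}^D(n)<\psi(n)$ for large $n$. We can therefore choose a nondecreasing sequence $D(n)\to\infty$ so slowly that
$$z_l(n)=T_l^{D(n)}(n)$$
satisfies $z_{k-1}(n)\le\psi(n)$ for large $n$. The quantities $z_l(n)$ are nondecreasing in $l$ and $n$.

For thresholds $\theta_1>\dots>\theta_k$, let $l(x)$ be the number of indices $j$ with $\theta_j\ge x$. The mean of an arm has no atom under the prior. So we can choose the thresholds such that $k-l(\mu)$ has the optimal distribution of Lemma 6, where $\mu$ is that mean. Run the forecaster with $\theta=\theta_1$ and
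$$B_n(x)=\begin{cases}0&\text{if }l(x)=0,\\ z_{l(x)-1}\big(a^{l(x)}n\big)&\text{otherwise.}\end{cases}$$

On a share $p_k$ of the problems, $l(\mu_1)<l(\mu_2)$ and no mean equals a threshold. Fix such a problem, and put $l=l(\mu_1)$ and $N=a^{l+1}n$. Then $\mu_2<\theta_{l+1}\le\theta$ and $B_n(\theta_{l+1})=z_l(N)$. For large $n$, we have $z_l(N)\le a^k\psi(n)$. So (11) gives $\ln(1/r_n(\nu))\ge c'z_l(N)$ for some $c'>0$.

By (2), $z_l(N)=g_{D(N)}(N,w)$, where $w=\lambda(N)$ if $l=0$ and $w=z_{l-1}(N)+\ln N$ otherwise. In both cases Theorem 8 gives $R_n(\nu)\le Cw$ for large $n$. Indeed, $\mu_2<\theta<\mu_1$ in the first case, and $B_{an}(\mu_1)=z_{l-1}(N)$ in the second. Therefore
$$\ln\big(1/r_n(\nu)\big)\ge c'D(N)\,g\big(n,\,D(N)R_n(\nu)/C\big).$$
Since $D(N)\to\infty$, the forecaster escapes $g$ on $\nu$. ■

### 4.3 Gauges of infinite depth

We now let the number of thresholds grow with $n$, so that any two means are eventually separated by many of them.

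**Proof of Theorem 1(iii):** Let $b_l(n)=T_l^{2}(a^ln)$, where the superscript stands for $D=2$. By (2),
$$b_{l+1}(n)\ \ge\ g_2\big(n,\,b_l(an)+\ln n\big)\ \ge\ 4\,b_l(n).\tag{12}$$
Since the depth is infinite, $4^jT_l^2(n)\le T_{l+j}^2(n)<\psi(n)$ for all fixed $l,j$ and all large $n$. Hence $b_l(n)=o(\psi(n))$ for each $l$.

Choose integers $n_1<n_2<\cdots$ such that $n_{l+1}>an_l$, and $b_l(n)\le\psi(n)$ for $n\ge n_l$. Let $L(n)$ be the number of indices $l$ with $n_l\le n$. Then $L(n)\to\infty$ and $L(an)\le L(n)+1$. Run the forecaster with $\theta=+\infty$ and
$$B_n(x)=b_{l(x,n)}(n),\qquad l(x,n)=\Big\lfloor\frac{L(n)}{1+e^x}\Big\rfloor.$$
This budget is nondecreasing in $n$, nonincreasing in $x$, and at most $\psi(n)$ for $n\ge n_1$.

Fix any problem. Put $y=(\mu_1+\mu_2)/2$, $l=l(\mu_1,n)$ and $l'=l(y,n)$. Then $l'-l\to\infty$ and $l(\mu_1,an)\le l+1$. By Theorem 8, (11) and (12), for large $n$,
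$$R_n(\nu)\le C\big(b_{l+1}(an)+\ln n\big)\le C\,b_{l+2}(n),\qquad\ln\big(1/r_n(\nu)\big)\ge c\,b_{l'}(n).$$

Let $j=\lfloor(l'-l-3)/2\rfloor$. Starting from $b_{l+2}(n)$, use (12) $j$ times to multiply by 4, once to apply $g$, and $j$ more times to multiply by 4. This yields
$$\ln\big(1/r_n(\nu)\big)\ge c\,4^j\,g\big(n,\,4^jR_n(\nu)/C\big).$$
Since $j\to\infty$, the forecaster escapes $g$ on $\nu$. ■

## 5 Problem-dependent gauges

In this section the rewards are Bernoulli and the forecaster is arbitrary. By Theorem 1, no fixed root of the exponential can be escaped on all problems. We show that this becomes possible when the root depends on the problem, and we characterize the admissible dependence.

We use the classical construction of fractional iterates from an Abel function (see, e.g., Szekeres, 1962). Let $A(x)=x$ on $[0,1]$ and $A(x)=1+A(\ln x)$ for $x\ge1$. This defines an increasing, 1-Lipschitz bijection of $[0,\infty)$. For $\alpha\ge0$, put
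$$\exp^{[\alpha]}(x)=A^{-1}\big(A(x)+\alpha\big).$$
The orders $\alpha$ add under composition, and $\exp^{[1]}=\exp$. Constant factors are negligible on this scale: for $C\ge1$ and $x\ge e$,
$$0\le A(Cx)-A(x)\le\ln\ln(Cx)-\ln\ln x\ \xrightarrow[x\to\infty]{}\ 0.\tag{13}$$

The *gain* of a forecaster on $\nu$ is
$$\gamma(\nu)=\liminf_{n\to\infty}\Big(A\big(\ln(1/r_n(\nu))\big)-A\big(R_n(\nu)\big)\Big).$$
A gain of at least $\alpha>0$ means that $r_n\le\exp\big(-\exp^{[\alpha-o(1)]}(R_n)\big)$.

**Theorem 9** *Let $\varphi$ be a positive continuous function on the set of Bernoulli problems. Some forecaster has $\gamma(\nu)\ge\varphi(\nu)$ on all problems if and only if*
$$\varphi(\nu^0)+\dots+\varphi(\nu^k)\le1\qquad\text{for every chain }\nu^0\to\dots\to\nu^k.$$
*In particular, for $c>0$, the gain $c\Delta$ is achievable on all problems if and only if $c\le1$.*

**Proof:** Suppose first that $\gamma\ge\varphi$ everywhere. Given a problem $\nu$, choose $\nu^-\to\nu$. Since $\gamma(\nu^-)>0$, inequality (4) gives, for large $n$,
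$$R_n(\nu^-)\le\ln\big(1/r_n(\nu^-)\big)\le CR_n(\nu).$$
Then (5) gives $CR_n(\nu)\ge ne^{-CR_n(\nu)}$, whence $R_n(\nu)\ge(\ln n)/(2C)$.

Now take a chain and extend it by one more problem $\nu^{k+1}$. By (4) and (13),
$$A\big(R_n(\nu^{l+1})\big)\ge A\big(R_n(\nu^l)\big)+\varphi(\nu^l)-o(1)\qquad\text{for }0\le l\le k.$$
Sum these inequalities, and use $R_n(\nu^{k+1})\le n$ together with the logarithmic lower bound on $R_n(\nu^0)$. We get
$$\sum_l\varphi(\nu^l)\le A(n)-A(\ln n)+o(1)=1+o(1).$$

Conversely, assume the condition on chains. For $x\in(0,1)$, let $u(x)$ be the supremum of $\sum_l\varphi(\nu^l)$ over the chains whose last problem has a suboptimal arm of mean $x$. Then $0<u\le1$. Appending a problem $\nu$ to a chain shows that
$$u(\mu_i)\ge u(\mu_1)+\varphi(\nu)\qquad\text{for }i\ge2.$$
A chain remains a chain when a suboptimal mean of its last problem is moved slightly. Since $\varphi$ is continuous, $u$ is thus lower semicontinuous.

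Run the forecaster of Figure 1 with $\psi(n)=n$ and $\theta=+\infty$. Take $B_n(x)=\exp^{[u(x)]}(\ln n)$ on $(0,1)$, and $B_n=+\infty$ elsewhere. By Theorem 8 and (13),
$$A\big(R_n(\nu)\big)\le A(\ln n)+u(\mu_1)+o(1).$$
For $i\ge2$ and small $\varepsilon>0$, lower semicontinuity provides an $\eta\in(0,1]$ such that
$$H_n(\mu_i)\ge\min\big\{\eta^2n,\ \exp^{[u(\mu_i)-\varepsilon]}(\ln n)\big\}.$$
Theorem 8 and (13) then give
$$A\big(\ln(1/r_n(\nu))\big)\ge A(\ln n)+\min_{i\ge2}u(\mu_i)-\varepsilon-o(1).$$
Subtracting and letting $\varepsilon\to0$ shows that $\gamma(\nu)\ge\varphi(\nu)$.

Finally, along a chain the best mean drops at each step by at least the current gap. So the gaps sum to less than 1. Their sum can be arbitrarily close to 1, which proves the last claim. ■

## 6 Conclusion and open problems

The lower bound of Bubeck et al. (2008) is the first case of a hierarchy of bounds indexed by depth. At depth zero the bound holds on every problem. At finite depth $k$ it is guaranteed on a share $1-p_k$ and on no larger share. At infinite depth it can be violated everywhere, by a forecaster that explores more when its leading arm is worse.

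Two questions remain open. First, we made no attempt to optimize the constant $D$, and the forecasters of Sections 4.2 and 4.3 may escape only after a very large number of rounds. Versions with useful constants would be of interest. Second, we measured both regrets under the worst ordering of the arms. If each ordering is counted as a separate problem, a forecaster may use different budgets for different positions. We do not know the exact share in that setting for general $K$.

## References

P. Auer, N. Cesa-Bianchi, and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 47:235–256, 2002.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration for multi-armed bandit problems. Manuscript, 2008. See arXiv:0802.2655.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 412:1832–1852, 2011.

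S. Bubeck, V. Perchet, and P. Rigollet. Bounded regret in stochastic multi-armed bandits. In *Conference on Learning Theory*, 2013.

R. Degenne, T. Nedelec, C. Calauzènes, and V. Perchet. Bridging the gap between regret minimization and best arm identification, with application to A/B tests. In *Artificial Intelligence and Statistics*, 2019.

L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

A. Garivier, P. Ménard, and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 44:377–399, 2019.

P. Gupta, A. Sethi, and S. Agrawal. Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055, 2026.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6:4–22, 1985.

T. Lattimore and Cs. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

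L. Mirsky. A dual of Dilworth's decomposition theorem. *American Mathematical Monthly*, 78:876–877, 1971.

S. Panda and S. Agrawal. Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876, 2026.

C. Qin and D. Russo. Optimizing adaptive experiments: a unified approach to regret minimization and best-arm identification. arXiv:2402.10592, 2024.

V. Shah, N. B. Mehta, and R. Yim. Optimal timer based selection schemes. arXiv:0909.1241, 2009.

G. Szekeres. Fractional iteration of exponentially growing functions. *Journal of the Australian Mathematical Society*, 2:301–320, 1962.

J. Yang, V. Y. F. Tan, and T. Jin. Best arm identification with minimal regret. arXiv:2409.18909, 2024.

Z. Zhong, W. C. Cheung, and V. Y. F. Tan. Achieving the Pareto frontier of regret minimization and best arm identification in multi-armed bandits. *Transactions on Machine Learning Research*, 2023. arXiv:2110.08627.

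## A Omitted proofs

### A.1 Proof of Lemma 6

**Proof:** The claim is clear for $k=0$. Assume it for $k$, and consider a distribution on $\{0,\dots,k+1\}$ that gives mass $1-t$ to its top value. The maximum is unique in two cases: exactly one draw takes the top value, or none does and the lower values have a unique maximum. For a given $t$, the best probability is therefore
$$K(1-t)t^{K-1}+t^Kp_k.$$
This is maximized at $t=(K-1)/(K-p_k)$, which lies in $(0,1)$. The maximum equals $t^{K-1}=p_{k+1}$, and the maximizing distribution has full support.

Let $\varepsilon_k=1-p_k$. Then $p_{k+1}=\big(1+\varepsilon_k/(K-1)\big)^{-(K-1)}$, so
$$\frac{2-\varepsilon_k}{2+\varepsilon_k}\le e^{-\varepsilon_k}\le p_{k+1}\le\frac1{1+\varepsilon_k}.$$
Hence $1/\varepsilon_{k+1}-1/\varepsilon_k\in[1/2,1]$. Since $\varepsilon_0=1$, the stated bounds follow. ■

### A.2 The depths in the table

In the first row, $T_0^1(n)\ge\psi(n)$ for all $n$. For the other rows, fix $D$ and $l$. Induction on (2) gives the following estimates.

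- In the second row, $T_l^D(n)$ is of order $n^{(l+1)\alpha}\lambda(n)$ and is at least $n^{(l+1)\alpha}$.
- In the third row, $T_l^D(n)=n^{o(1)}$.
- In the fourth row, $\lambda(n)\sim\ln n$, and $T_l^D(n)$ is of order $(\ln n)^{\alpha^{l+1}}$, with a lower constant that tends to infinity with $D$.
- In the fifth row, $T_l^D(n)=O(\ln n)$.
- In the last row, $T_0^D$ is constant. For $l\ge1$, we have $T_l^D(n)\ge\exp^{[l/j]}(\ln n)$, and (13) gives $A(T_l^D(n))=A(\ln n)+l/j+o(1)$. On the other hand, $A(n)=A(\ln n)+1$.

Comparing these estimates with $\psi(n)$ gives the listed depths. In each row of finite depth $k$, some $D_0$ gives $T_k^{D_0}(n)\ge\psi(n)$ for all large $n$. As $T_k^D(n)\ge D$, increasing $D_0$ makes $\mathcal N$ contain all rounds.
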